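# A Note on the Maximizers in the Legendre–Fenchel Conjugate of a Product of $m$ Positive-Definite Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract** For a product $f$ of two positive-definite quadratic forms on $\mathbb R^n$, Xia computed $f^*(x)$ by enumerating the finitely many stationary points of $x^Ty-f(y)$, and asked whether the approach extends to $m$ factors. We show that, for $m\ge3$, the stationary set has dimension at most $m-3$, and that the set of global maximizers can attain this bound when $n$ is large. For $m\ge4$ and sufficiently large $n$, the latter set can be diffeomorphic to any closed hypersurface of $\mathbb R^{m-2}$. With condition numbers bounded in terms of $m$ alone, it can be homeomorphic to two copies of any nonempty compact real algebraic subset of $\mathbb R^{m-3}$, or be a finite set of at least $c_mn^{m-3}$ points.

**Keywords** Legendre–Fenchel conjugate · Quadratic form · Matrix pencil · Real algebraic set

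## 1 Introduction

Let $A_1,\dots,A_m$ be real symmetric positive-definite $n\times n$ matrices. We consider the product of the associated forms and its Legendre–Fenchel conjugate,
$$f(y)=2^{-m}\prod_{i=1}^m y^TA_iy,\qquad f^*(x)=\sup_{y\in\mathbb R^n}\,x^Ty-f(y).$$
Write $\operatorname{Stat}(x)$ and $\operatorname{Max}(x)$ for the sets of stationary points and global maximizers of $x^Ty-f(y)$. Both are nonempty and semialgebraic.

Hiriart-Urruty [5] asked for a formula for $f^*$ when $m=2$. Zhao [13] found one for convex $f$, and Xia removed the convexity hypothesis.

**Theorem 1.1** ([11]) *If $m=2$ and $x\ne0$, then*
$$f^*(x)=\max_{\alpha>0}\ 3\alpha^{1/3}\left(\frac{x^T(A_1+\alpha A_2)^{-1}x}{4}\right)^{2/3},$$
*and $\operatorname{Stat}(x)$ has at most $2n-1$ elements.*

(Lemma 2.3 of [11] prints $n-1$, but its proof gives $2n-1$.) The conjugate can therefore be evaluated by listing the roots of one polynomial. Xia closed by asking whether this approach extends to finitely many factors.

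For general $m$, Zhao [14] treated the conjugate of a convex product, and Lin and Sinnamon [9] improved his sufficient condition for convexity. Buot, Hoşten and Richards [2] counted the critical points of products of powers of generic quadratic polynomials. These results do not describe the maximizers for arbitrary data.

The formula in Theorem 1.1 extends easily, with $m-1$ parameters. We determine how badly its finiteness assertion can fail.

- For $m\ge3$, the largest dimension of $\operatorname{Stat}(x)$ over all $n$ and all data is $m-3$, and the same holds for $\operatorname{Max}(x)$. For $m\ge4$, every closed hypersurface of $\mathbb R^{m-2}$ occurs as $\operatorname{Max}(x)$, up to diffeomorphism (Theorem 2.1).
- For $m\ge4$, two copies of any nonempty compact algebraic subset of $\mathbb R^{m-3}$ occur, up to homeomorphism, with condition numbers bounded in terms of $m$. So do finite sets of at least $c_mn^{m-3}$ points (Theorem 2.2).

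Here a closed hypersurface is a nonempty compact smooth submanifold of codimension one without boundary.

The parametrization we use is standard in multiplicative programming [8]; see also [12]. The rational functions that arise belong to the Bessmertnyĭ class, and recovering a matrix pencil from a positive kernel is a known technique [6]. The idea of obtaining finite matrices from an Archimedean cone of kernels appears in [4]. Our main step is to prove an Archimedean property for first-order data along a sphere. It turns an approximate tangency into an exact one while keeping the matrices finite.

## 2 Main Result

A *pencil* is a matrix function $A(\alpha)=\sum_i\alpha_iA_i$ with all $A_i\succ0$. Its *size* is $n$, and its *spread* is the least $\sigma$ such that $A_i\preceq\sigma A_j$ for all $i,j$. For $x\ne0$ and $\alpha>0$, put
$$G(\alpha)=x^TA(\alpha)^{-1}x,\qquad \varphi(\alpha)=\frac1{G(\alpha)}=\min_{x^Ty=1}y^TA(\alpha)y .$$
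We call $\varphi$ a *pencil function*. Let $\Pi=\prod_i\alpha_i$, $\Gamma=\prod_i\alpha_i^{1/m}$ and
$$p(\alpha)=(2m-1)\left(\frac{\Gamma(\alpha)}{2m\,\varphi(\alpha)}\right)^{m/(2m-1)}.$$
Since $p$ is homogeneous of degree zero, we usually write $\alpha_i=1+u_i$, with $u$ in
$$H=\Big\{u\in\mathbb R^m:\sum_i u_i=0\Big\}.$$
Positive $\alpha$ then correspond to the open simplex $\Delta=\{u\in H: u_i>-1\text{ for all }i\}$.

**Lemma 2.1** *Let $x\neq0$. There is a bijection between $\operatorname{Stat}(x)$ and the critical set of $p$ in $\Delta$, under which $x^Ty-f(y)=p(\alpha)$. The bijection and its inverse are restrictions of smooth semialgebraic maps. In particular, $f^*(x)=\max_\Delta p$, and $\operatorname{Max}(x)$ corresponds to the set of minimizers of $\varphi/\Gamma$.*

*Proof* Put $q_i(y)=y^TA_iy$ and $v(\alpha)=\varphi(\alpha)A(\alpha)^{-1}x$. Then $x^Tv=1$ and $\partial\varphi/\partial\alpha_i=q_i(v)$. Hence $\alpha$ is critical exactly when
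$$\alpha_iq_i(v)=\varphi/m\qquad(i=1,\dots,m).\tag{1}$$
A stationary point $y$ is nonzero and satisfies $x=2f(y)\sum_iA_iy/q_i(y)$. Choose $\alpha_i$ proportional to $1/q_i(y)$. Then $y=tv(\alpha)$ with $t=x^Ty=2mf(y)>0$, and (1) holds.

Conversely, (1) gives $\nabla f(tv)=2mt^{2m-1}f(v)x$ and $f(v)=(\varphi/(2m\Gamma))^m$. Thus $tv$ is stationary precisely for $t=(2mf(v))^{-1/(2m-1)}$, and its value is $(1-\frac1{2m})t=p(\alpha)$.

Finally, $f$ grows superlinearly and $p$ tends to zero at $\partial\Delta$, so both maxima are attained at critical points. $\square$

The critical set lies in a simplex of dimension $m-1$. The next lemma shows that it cannot contain a piece of hypersurface.

**Lemma 2.2** *If $m\ge3$, the critical set of $p$ in $\Delta$ has dimension at most $m-3$.*

*Proof* Otherwise the critical set of $\Pi G^m$ in the positive orthant has dimension at least $m-1$. By semialgebraic cell decomposition [1], it contains, after relabeling, the graph of an analytic algebraic function $\alpha_1=\beta(\alpha_2,\dots,\alpha_m)$ over an open box. On this graph $\Pi G^m$ is a positive constant.

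Fix $\alpha_2,\dots,\alpha_{m-1}$ and write $\epsilon=\alpha_m$. We obtain an algebraic function $\beta(\epsilon)$ along which $\det A\not\equiv0$ and
$$\epsilon\beta G^m=c>0,\qquad G+m\beta G_\beta=0,\tag{2}$$
where $G_\beta=\partial G/\partial\alpha_1$. These properties hold on every branch of the algebraic function. Take a complex Puiseux branch at $0$, and let $\epsilon\to0^+$.

By a congruence, assume $A_1=I$. Rellich's theorem [7, Ch. II, §6] provides analytic eigenvalues and orthonormal eigenvectors for a real symmetric analytic family with one parameter. Therefore
$$G=\sum_j\frac{c_j(\epsilon)^2}{\beta+\lambda_j(\epsilon)},$$
with $c_j,\lambda_j$ real analytic at $0$. We discard the terms with $c_j\equiv0$. Since $m\ge3$, all $\lambda_j(0)$ are positive.

If $\beta$ tended to $0$ or $\infty$, then $\beta G^m$ would be bounded, contrary to (2). Thus $\beta$ has a finite nonzero limit, $G$ has order $-1/m$ in $\epsilon$, and $|G_\beta|=O(|G|)$. In particular, the series for $\beta$ contains a noninteger exponent. Let $\gamma>0$ be the least one, and write $\beta=b+s$, where $b$ is a polynomial of degree less than $\gamma$ and $s$ has order $\gamma$.

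Call $j$ *near* if $b+\lambda_j$ has order greater than $\gamma$, and *far* otherwise. Then $\beta+\lambda_j\sim s$ for near indices and $\beta+\lambda_j\sim b+\lambda_j$ for far indices. Put
$$\Lambda=\sum_j\frac{c_j^2}{|\beta+\lambda_j|^2},\qquad G_0=\sum_{j\ \mathrm{far}}\frac{c_j^2}{b+\lambda_j}.$$
Termwise comparison gives $|G-G_0|\le2|s|\Lambda$ for small $\epsilon$. The function $G_0$ is zero or has integer order, whereas $G$ has order $-1/m$. Hence
$$|G|\le4|s|\Lambda.\tag{3}$$

If $b$ has a nonreal coefficient, then $|\operatorname{Im}\beta|/|s|\to\infty$. The identity $|\operatorname{Im}G|=|\operatorname{Im}\beta|\Lambda$ then contradicts (3).

If $b$ is real, the near and far parts of $-G_\beta$ are asymptotic to
$$s^{-2}\sum_{j\ \mathrm{near}}c_j^2\qquad\text{and}\qquad\sum_{j\ \mathrm{far}}\Big(\frac{c_j}{b+\lambda_j}\Big)^2 .$$
When present, they have orders in $2\mathbb Z-2\gamma$ and $2\mathbb Z$, respectively. These sets are disjoint, so $|G_\beta|\sim\Lambda$. Now (3) gives $|G|=O(|s||G_\beta|)=o(|G|)$, which is impossible. $\square$

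We turn to the construction, and assume $m\ge4$ through Lemma 2.8. The aim is a pencil function $\varphi\ge\Gamma$ that touches $\Gamma$ along a set $Z$ of codimension two. Since $\varphi$ is rational, we first choose $Z$ so that $\Gamma$ is rational on it. We then approximate $\Gamma$ by a pencil function and correct the error on $Z$ exactly.

Let $\mathrm{Aff}$ be the space of affine functions on $H$, and let $\mathcal L$ consist of those that are positive on $\overline\Delta$. The elements of $\mathcal L$ are the positive multiples of
$$\ell_\xi=1+\xi^Tu,\qquad \xi\in\Delta/m,$$
and such $\xi$ satisfy $|\xi|<1$. On $H$, a pencil is the same thing as a symmetric matrix over $\mathrm{Aff}$ that is positive definite on $\overline\Delta$. Set
$$Q=u^Tu-\tfrac14,\qquad S=\{u\in H:Q=0\},\qquad K=\{u\in H:|u|\le\tfrac34\}\subset\Delta .$$
Two elementary properties will be used.

**(P1)** Positive multiples and sums of pencil functions are pencil functions. For a sum, restrict the direct sum of the pencils to the subspace $x_1^Ty_1=x_2^Ty_2$. The size is at most the sum of the sizes, and the spread is at most the larger spread.

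**(P2)** Every pencil function satisfies $\|\varphi\|_{C^2(K)}\le C_m\min_K\varphi$. Indeed, on $K$ we have $1/4\le\alpha_i\le7/4$ and $\|A^{-1/2}A_iA^{-1/2}\|\le4$. So $G$ varies by a factor of at most $7$, and its first two derivatives are $O(G)$.

Define the complex set
$$\Sigma=\{u\in H+iH:\ Q(u)=0,\ \ \ell(u)\ne0\text{ for all }\ell\in\mathcal L\}\supset S.$$
No $\alpha_i$ is a negative real number on $\Sigma$, because $\alpha_i+t\in\mathcal L$ for $t>0$. We extend $\Gamma$ to $\Sigma$ using principal powers.

**Lemma 2.3** *Let $M$ be a closed hypersurface of $S$. There is a real polynomial $R_0$ on $H$ such that $P=1-\Pi R_0^m$ has the following properties.*

*(a) $R_0\Gamma=1$ at every zero of $P$ in $\Sigma$.*

*(b) Zero is a regular value of $P|_S$, and $Z=S\cap\{P=0\}$ is the image of $M$ under an embedding as $C^1$-close to the inclusion as desired.*

*Proof* We first check that $\Sigma$ is compact. For $u=a+ib$, the equation $Q=0$ says that $a^Tb=0$ and $|a|^2=|b|^2+1/4$. If $|a|>m$, then $\xi=-a/|a|^2$ lies in $\Delta/m$ and $\ell_\xi(u)=0$. So $\Sigma$ is bounded. If $Q(u)=\ell_\xi(u)=0$, then $b\ne0$, so $a,b$ are independent and $\xi'\mapsto\ell_{\xi'}(u)$ maps $H$ onto $\mathbb C$. Every point near $u$ is therefore a zero of some member of $\mathcal L$. So $\Sigma$ is closed.

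As $\dim S\ge2$, the hypersurface $M$ is the regular zero set of a smooth function. Regular zero sets are stable under $C^1$-small perturbations, so we may assume that this function is a polynomial $F_0$.

For $t>0$, put $r_t(\zeta)=(\sqrt\zeta+t)^{-2/m}$ and $E_t=\Gamma\prod_ir_t(\alpha_i)$. On $\Sigma$, either $E_t=0$ or $E_t=\prod_i(1+t\alpha_i^{-1/2})^{-2/m}$. All these values belong to the compact set
$$\{0\}\cup\Big\{\prod_i(1+z_i)^{-2/m}:\operatorname{Re}z_i\ge0\Big\}.$$
Since $|1+z_i|^2\ge1+|z_i|^2$, this set lies in the closed unit disc and meets the unit circle only at $1$. Hence, for a small fixed $s>0$ and all $t>0$, the function $E=E_t(1+sF_0)$ on $\Sigma$ stays a fixed distance away from the $m$th roots of unity other than $1$. Also, $(E-1)/s\to F_0$ in $C^1(S)$ as $t\to0$. Fix a small $t$.

The function $r_t$ is a uniform limit of real polynomials on each conjugation-invariant compact subset of $\mathbb C\setminus(-\infty,0)$: shift its argument slightly to the right and apply Runge's theorem. Take such an approximation $r$ on $\bigcup_i\alpha_i(\Sigma)\cup\{|\zeta-1|\le3/4\}$, and set
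$$R_0=(1+sF_0)\prod_ir(\alpha_i).$$
Then $R_0\Gamma$ is arbitrarily close to $E$, both uniformly on $\Sigma$ and in $C^1(S)$. Since $P=1-(R_0\Gamma)^m$, both assertions follow. $\square$

Fix $R_0$, $P$ and $Z$. Let $\mathcal B$ be the algebra generated by the real polynomials on $H$ and the functions $1/\ell$, $\ell\in\mathcal L$, modulo the ideal $(Q,P)^2$. Its elements have well-defined values and gradients on $Z$. We write $g\doteq h$ if $g$ and $h$ have the same values and gradients there. Put
$$R=R_0(1+P/m),\qquad\omega=m^2-u^Tu=C_0-Q,\qquad C_0=m^2-\tfrac14.$$
In $\mathcal B$ we have $Q^2=P^2=0$ and $\Pi R^m=1$. Thus $\omega$ and $R$ are invertible, and Lemma 2.3(a) gives $1/R\doteq\Gamma$.

Let $\mathcal M\subset\mathcal B\otimes_{\mathbb R}\mathcal B$ be the convex cone of finite sums
$$\sum_j(\ell_jk_j/\omega)\otimes k_j,\qquad\ell_j\in\mathcal L,\quad k_j\in\mathcal B.\tag{4}$$
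It is closed under multiplication by every tensor $k\otimes k$.

**Lemma 2.4** *Suppose that $g,h\in\mathcal B$ have no zeros on $Z$ and that $g\otimes h$ has the form (4). Then some pencil function satisfies $\varphi\doteq\omega g/h$. Its size is $\dim\operatorname{span}\{k_j\}$, and its spread is bounded in terms of the set $\{\ell_j\}$ alone.*

*Proof* Let the entries of $y\in\mathcal B^n$ be a basis of this span, and write $k_j=c_j^Ty$. The $c_j$ span $\mathbb R^n$, so $A=\sum_j\ell_jc_jc_j^T$ is a pencil. Its spread is at most the largest ratio of two values of one $\ell_j$ at vertices of $\overline\Delta$. The hypothesis reads
$$\omega g\otimes h=\sum_s(Ay)_s\otimes y_s.$$
Since $\omega g\ne0$, we have $h=x^Ty$ for some nonzero $x\in\mathbb R^n$. Independence of the $y_s$ then gives $Ay=\omega gx$. Hence $h\doteq\omega g\,x^TA^{-1}x$. $\square$

For $T\in\mathcal B\otimes\mathcal B$ and $g\in\mathcal B$, define
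$$|T|=\inf\{C\ge0:C\pm T\in\mathcal M\},\qquad \partial g=g\otimes1-1\otimes g,$$
$$\|g\|_0=|g\otimes g|^{1/2},\qquad\|g\|=\|g\|_0+|\partial g|.$$
A priori these quantities could be infinite. Their finiteness is the Archimedean property mentioned in Section 1, and its proof depends on the relation $Q^2=0$.

**Lemma 2.5** *The cone $\mathcal M$ contains $1$, and $\|\cdot\|$ is a finite seminorm on $\mathcal B$ with $\|gh\|\le2\|g\|\|h\|$. If $\|g-1\|\le1/8$ and $\|h-1\|\le1/8$, then some pencil function satisfies $\varphi\doteq\omega g/h$.*

*Proof* Call $\psi\in\mathcal B$ *realizable* if
$$Ay=\psi x,\qquad x^Ty=1$$
for some pencil $A$, some $x\in\mathbb R^n$ and some $y\in\mathcal B^n$. The span $V$ of the entries of $y$ is its *state space*.

*Step 1: realizations give elements of $\mathcal M$.* For small $\delta>0$, any pencil can be written as $\sum_i(\alpha_i+\delta)A_i'$ with $A_i'\succ0$. It is therefore a sum of matrices $\ell cc^T$ with $\ell\in\mathcal L$. Consequently
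$$(\psi/\omega)\otimes1=\sum_s((Ay)_s/\omega)\otimes y_s$$
has the form (4) with all $k_j\in V$. A small perturbation of a pencil is again a pencil. So, for any sum $T$ of the form (4) with all $k_j\in V$,
$$(\psi/\omega)\otimes1-\epsilon T\in\mathcal M\quad\text{for small }\epsilon>0.\tag{5}$$

The matrix $\begin{pmatrix}m^2&u^T\\u&I\end{pmatrix}$ is a pencil, since $|u|^2\le m(m-1)$ on $\overline\Delta$. With $y=(1,-u)$ it realizes $\omega$, with state space $\mathrm{Aff}$. Thus $1\in\mathcal M$, and so $k\otimes k\in\mathcal M$ for every $k$. Changing the corner entry shows that $\omega+v$ is realizable for all small $v\in\mathrm{Aff}$. By scaling, so is $\omega-\epsilon(C-Q)$, for any constant $C$ and small $\epsilon$.

This yields a criterion:

$(*)$ *Suppose $\psi+\psi'=C-Q$, where $\psi$ is realizable with state space containing $g\cdot\mathrm{Aff}$, and $\psi'$ is realizable or zero. Then $\|g\|_0<\infty$.*

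Indeed, multiplying the representation of $1$ by $g\otimes g$ shows that (5) applies to $T=g\otimes g$. So $((C-Q)/\omega)\otimes1-\epsilon\, g\otimes g\in\mathcal M$. Also $1-\epsilon'((C-Q)/\omega)\otimes1\in\mathcal M$ for small $\epsilon'>0$. Hence $1-\epsilon\epsilon'g\otimes g\in\mathcal M$.

*Step 2: an operation on realizations.* Let $\psi$ be invertible and realized by $A,x,y$, with state space $V$. Let $q=\sum_jv_j^2$, where the $v_j$ form a basis of $\mathrm{Aff}$, and let $v\in\mathrm{Aff}$. For large $C$,
$$C+v-q/\psi\ \text{ is realizable, with state space containing }\mathrm{Aff}\cdot V/\psi.\tag{6}$$
To see this, use the block arrow matrix with corner $C+v$, border blocks $v_jx$ and diagonal blocks $A$, together with the vector $(1,-v_1y/\psi,-v_2y/\psi,\dots)$.

*Step 3: the generators are bounded.* Apply (6) with $\psi=\omega$, $q=u^Tu+1$ and $v=0$. Since $Q^2=0$, the result is a positive multiple of some $C-Q$. By $(*)$, $\|v/\omega\|_0<\infty$ for all $v\in\mathrm{Aff}$.

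Next, let $\ell=\ell_\xi$. The polynomial
$$q=Q+\ell=|u+\xi/2|^2+(3-|\xi|^2)/4$$
is admissible in (6), and $\ell$ has a realization of size one. Thus, for large $N$,
$$\psi_1=N+1-q/\ell=N-Q/\ell$$
is realizable, with state space containing $\mathrm{Aff}/\ell$.

We now cancel the pole of $\psi_1$. For small $c>0$ and $\lambda=\ell-c$, a perturbation of the same arrow matrix realizes
$$\psi_2=N+1-\frac{Q+\lambda-Nc}{\lambda}=\frac{N\ell-Q}{\lambda}.$$
This element is invertible, and $Q^2=0$ gives
$$\frac q{\psi_2}=\frac\lambda N+\frac{N+1}{N^2}\,Q\Big(1-\frac c\ell\Big).$$
By (6) with $v=\lambda/N$, followed by scaling, some $\psi_3=C-Q+cQ/\ell$ is realizable. Since $c\psi_1+\psi_3=cN+C-Q$, criterion $(*)$ gives $\|1/\ell\|_0<\infty$.

*Step 4: the seminorm.* The identity
$$(1+t)\,g\otimes g+(1+t^{-1})\,h\otimes h-(g+h)\otimes(g+h)=k\otimes k,\qquad k=t^{1/2}g-t^{-1/2}h,$$
proves the triangle inequality for $\|\cdot\|_0$. Multiplying $C\pm T$ by $g\otimes g$, and then polarizing, gives
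$$|T(g\otimes g)|\le|T|\|g\|_0^2,\qquad|T(g\otimes h+h\otimes g)|\le4|T|\|g\|_0\|h\|_0,\tag{7}$$
whenever the factors on the right are finite. In particular, $\|\cdot\|_0$ is submultiplicative. Because $1/\omega=1/C_0+Q/C_0^2$, the elements $v/\omega$ generate all polynomials. Step 3 therefore shows that $\|\cdot\|_0$ is finite on $\mathcal B$.

With $g^\circ=(g\otimes1+1\otimes g)/2$, we have
$$\partial(gh)=g^\circ\partial h+h^\circ\partial g,\qquad g\otimes h-h\otimes g=h^\circ\partial g-g^\circ\partial h.\tag{8}$$
For $b=v/\omega$, realizability of $\omega\pm\epsilon v$ gives $|b\otimes1|<\infty$. Hence $|\partial b|=2|b\otimes1-b^\circ|<\infty$. By (7), (8) and the identity $\partial(1/\ell)=-(\ell^{-1}\otimes\ell^{-1})\partial\ell$, the quantity $|\partial g|$ is finite for every $g$. Formulas (7) and (8) also give
$$\|gh\|\le2\|g\|\|h\|,\qquad|g\otimes h|\le2\|g\|\|h\|.$$

Finally, $\|1\|\le1$. So $\|g-1\|,\|h-1\|\le1/8$ implies $|g\otimes h-1|<1$, and hence $g\otimes h\in\mathcal M$. For $z\in Z$, evaluation at $(z,z)$ is nonnegative on $\mathcal M$, so $|k(z)|\le\|k\|_0$ for all $k$. Thus $g,h$ have no zeros on $Z$, and Lemma 2.4 applies. $\square$

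For polynomial corrections we can also control size and spread. Fix orthonormal coordinates $w_1,\dots,w_{m-1}$ on $H$. For a polynomial $W$, let $\nu(W)$ be the number of monomials in $w$ that divide some monomial of $W$, always counting $1$.

**Lemma 2.6** *There is a constant $C$, independent of $W$, with the following property. For every polynomial $W$ and all sufficiently small $\epsilon>0$, some pencil function of size at most $C\nu(W)$ and spread at most $C$ satisfies $\varphi\doteq\omega(1+\epsilon W)$.*

*Proof* By Lemma 2.5, for large $C'$ the tensors $1$, $C'-w_i\otimes w_i$ and $C'\pm\partial w_i$ lie in $\mathcal M$. Fix representations (4) of them. These use a finite set $\mathcal L_0\subset\mathcal L$, and their $k_j$ span a finite-dimensional space $V_0$.

Let $U$ be the span of the monomials counted by $\nu(W)$. Let $\mathcal M_U$ consist of the sums (4) with $\ell_j\in\mathcal L_0$ and $k_j\in\operatorname{span}(V_0U)$. It contains the product of each fixed tensor above with $k\otimes k$, for $k\in U$. Call $T$ *dominated* if $C''\pm T\in\mathcal M_U$ for some constant $C''$. The dominated tensors form a linear space.

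Induction on the degree, using $C'-w_i\otimes w_i$, shows that $k\otimes k$ is dominated for each of the monomials spanning $U$. The first identity of Step 4 extends this to all $k\in U$. Using $C'\pm\partial w_i$ and polarizing, we find that $D$ and $D\,\partial w_i$ are dominated for every symmetric $D\in U\otimes U$.

Telescoping each monomial gives $\partial W=\sum_iD_i\partial w_i$ with $D_i\in U\otimes U$, and the $D_i$ may be symmetrized. Thus $W\otimes1=W^\circ+\partial W/2$ is dominated. Now apply Lemma 2.4 to $(1+\epsilon W)\otimes1\in\mathcal M_U$. $\square$

The next lemma supplies the approximation to be corrected.

**Lemma 2.7** *For every polynomial $F$ and every $\delta>0$, there are $\eta\in(0,\delta)$ and a finite positive combination $G_1$ of functions $1/\ell$, $\ell\in\mathcal L$, such that*
$$\|G_1-R+\eta F\|\le\delta\eta,\qquad\|G_1-1/\Gamma+\eta F\|_{C^2(K)}\le\delta\eta,\tag{9}$$
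$$G_1\le1/\Gamma-\eta F+\delta\eta\quad\text{on }\Delta.\tag{10}$$

*Proof* Let $\widehat{\mathcal B}$ be the complexified completion of $\mathcal B$ modulo its elements of seminorm zero. Under an equivalent norm it is a commutative Banach algebra. Each of its characters is evaluation at a zero of $P$ in $\Sigma$, because $Q,P$ are nilpotent and every $\ell\in\mathcal L$ is invertible. At such a point $\Pi\ne0$. So the spectrum of $\alpha_i$ avoids $(-\infty,0]$, and the holomorphic functional calculus defines $\Gamma=\prod_i\alpha_i^{1/m}$ in $\widehat{\mathcal B}$.

The element $e=R\Gamma$ satisfies $e^m=1$, and its spectrum is $\{1\}$ by Lemma 2.3(a). Hence $1+e+\dots+e^{m-1}$ is invertible, and $e=1$.

Let $\mu$ be the distribution of $\xi=(a_i-1/m)_i$, where $a$ has the Dirichlet distribution with all parameters $1/m$. The classical Dirichlet average formula [3] gives
$$\int(1+\rho\,\xi^Tu)^{-1}d\mu(\xi)=\prod_i(1+\rho u_i)^{-1/m},\qquad u\in\Delta,\quad0\le\rho<1.\tag{11}$$
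This identity also holds in $\widehat{\mathcal B}$, since both sides are analytic in $\rho$ and have the same Taylor coefficients at $0$. As $\rho\to1$, the right side tends to $R$ in $\widehat{\mathcal B}$ and to $1/\Gamma$ in $C^2(K)$. It is at most $1/\Gamma$ on $\Delta$, because $\Gamma$ is concave and maximal at $u=0$.

Let $\mu_\rho$ be the image of $\mu$ under $\xi\mapsto\rho\xi$. It has compact support in $\Delta/m$. For $1/2\le\rho<1$, its density on $\Delta/(2m)$ is at least a fixed $c_0>0$.

Now work in the Banach algebra $\widehat{\mathcal B}\times C^2(\overline\Delta)$, in which $\ell_\xi^{-1}$ depends smoothly on $\xi\in\Delta/m$. For a mollifier $\chi_\epsilon$ and a multi-index $\gamma$, integration by parts gives
$$\int\ell_\xi^{-1}D^\gamma\chi_\epsilon(\xi)\,d\xi=|\gamma|!\,w^\gamma\int\ell_\xi^{-|\gamma|-1}\chi_\epsilon(\xi)\,d\xi\longrightarrow|\gamma|!\,w^\gamma\qquad(\epsilon\to0).$$
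So there is a smooth real $\chi$, supported in $\Delta/(2m)$, such that $\int\ell_\xi^{-1}\chi\,d\xi$ is within $\delta/3$ of $F$.

Choose $\eta\in(0,\delta)$ with $\eta|\chi|\le c_0$. Next choose $\rho\ge1/2$ so that both errors in the limits following (11) are below $\delta\eta/3$. The measure $\mu_\rho-\eta\chi\,d\xi$ is positive. Take for $G_1$ a Riemann sum that approximates the integral of $\ell_\xi^{-1}$ against this measure within $\delta\eta/3$. $\square$

**Lemma 2.8** *There is a constant $C$, depending only on $m$ and $R_0$, with the following property. For every polynomial $W\ge0$ on $H$, some pencil function of size at most $C\nu(W)$ and spread at most $C$ satisfies $\varphi\ge\Gamma$ on $\Delta$, with equality exactly on $Z\cap\{W=0\}$.*

*Proof* Let $\theta>0$ be small. All implied constants below are independent of $\theta$ and $W$. Apply Lemma 2.7 with
$$F=Q^2+P^2-2\theta\omega R^2,\qquad\delta=\theta^2.$$
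The function $1/G_1$ is the pencil function of a diagonal pencil. In $\mathcal B$, define
$$h=\frac{G_1}R,\qquad g=\frac{G_1-R}{\eta\theta\omega R^2}-h.$$
Since $Q^2=P^2=0$ there, (9) gives $\|h-1\|+\|g-1\|=O(\theta)$. Lemma 2.5 provides a pencil function $\varphi_2\doteq\omega g/h$, that is,
$$\eta\theta\varphi_2\doteq\frac1R-\frac1{G_1}-\eta\theta\omega.$$
Lemma 2.6 provides $\varphi_3\doteq\omega(1+\epsilon W)$, where we also require $\|\epsilon W\|_{C^2(K)}\le1$. By (P1),
$$\varphi=1/G_1+\eta\theta(\varphi_2+\varphi_3)$$
is a pencil function, and $\varphi\doteq\Gamma+\eta\theta\epsilon\omega W$.

Consider the error
$$E=\varphi-\Gamma-\eta\Gamma^2(Q^2+P^2)-\eta\theta\epsilon\omega W.$$
It vanishes on $Z$ together with its gradient. By (9) and $\eta<\theta^2$,
$$1/G_1=\Gamma+\eta\Gamma^2(Q^2+P^2)+O(\eta\theta)\quad\text{in }C^2(K).$$
The functions $\varphi_2,\varphi_3$ are at most $2m^2$ on $Z$, so they are $O(1)$ in $C^2(K)$ by (P2). Thus $\|E\|_{C^2(K)}=O(\eta\theta)$, and Taylor's theorem gives
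$$|E(u)|\le O(\eta\theta)\operatorname{dist}(u,Z)^2\qquad(u\in K).$$

By Lemma 2.3(b), the gradients of $Q$ and $P$ are independent on $Z$. Hence $\operatorname{dist}(u,Z)^2=O(Q^2+P^2)$ on $K$. For small $\theta$ we conclude that
$$\varphi-\Gamma\ge\tfrac12\eta\Gamma^2(Q^2+P^2)+\eta\theta\epsilon\omega W\quad\text{on }K,$$
with equality on $Z$.

On $\Delta\setminus K$ we have $Q>5/16$, so $F>\theta^2$ for small $\theta$. There (10) gives $\varphi>1/G_1>\Gamma$.

The choices of $\theta$, $G_1$ and $\varphi_2$ do not depend on $W$. The bounds on size and spread therefore follow from Lemma 2.6 and (P1). $\square$

The upper bound and the construction together determine the largest possible dimension.

**Theorem 2.1** *Let $m\ge3$.*

*(i) For all $n$, all positive-definite $A_1,\dots,A_m$ and all $x$, we have $\dim\operatorname{Stat}(x)\le m-3$.*

*(ii) If $m\ge4$ and $M$ is a closed hypersurface of $\mathbb R^{m-2}$, then for all sufficiently large $n$ there are positive-definite $A_1,\dots,A_m$ and $x\in\mathbb R^n$ such that $\operatorname{Max}(x)$ is a smooth submanifold diffeomorphic to $M$.*

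*Consequently, the largest possible dimension of each of $\operatorname{Stat}(x)$ and $\operatorname{Max}(x)$ is $m-3$.*

*Proof* If $x=0$, Euler's identity gives $\operatorname{Stat}(x)=\{0\}$. Otherwise (i) follows from Lemmas 2.1 and 2.2.

For (ii), embed $M$ in $S$ by inverse stereographic projection. Apply Lemma 2.3, and then Lemma 2.8 with $W=0$. The minimizers of $\varphi/\Gamma$ form the manifold $Z$, which Lemma 2.1 maps diffeomorphically onto $\operatorname{Max}(x)$. To increase $n$, append an identity block to each $A_i$ and zeros to $x$. This leaves $\varphi$ unchanged.

For $m=3$, the final assertion needs only (i) and $\operatorname{Max}(x)\ne\emptyset$. $\square$

**Remark 1** For example, the global maximizers can form any positive number of circles with four factors, and a closed orientable surface of any genus with five. With four factors, even the stationary set cannot contain a surface.

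Keeping $Z$ fixed and varying $W$ gives examples whose conditioning does not deteriorate.

**Theorem 2.2** *For each $m\ge4$ there are constants $\kappa_m,c_m>0$ such that both of the following occur with all $A_i$ of condition number at most $\kappa_m$.*

*(i) For every nonempty compact real algebraic set $X\subset\mathbb R^{m-3}$ and all sufficiently large $n$, the set $\operatorname{Max}(x)$ can be homeomorphic to $X\times\{0,1\}$.*

*(ii) For every $n$, the set $\operatorname{Max}(x)$ can be finite with at least $c_mn^{m-3}$ elements.*

*Proof* Let $M=S\cap\{w_{m-1}=0\}$. Projection to $w'=(w_1,\dots,w_{m-3})$ makes $M$ a trivial double cover over the ball $|w'|\le1/4$. Fix $Z$ in Lemma 2.3 close enough to $M$ to have the same property. This choice depends only on $m$.

Scale $X$ into that ball, and choose a nonnegative polynomial $W(w')$ with zero set $X$. Then $Z\cap\{W=0\}$ is homeomorphic to $X\times\{0,1\}$, and Lemmas 2.8 and 2.1 give the required maximizer set. A congruence making $A_1=I$ turns spread at most $C$ into condition numbers at most $C^2$. Appending identity blocks preserves this bound. This proves (i).

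For (ii), choose distinct numbers $\tau_1,\dots,\tau_D$ close to zero, and take
$$W=\sum_{i=1}^{m-3}\prod_{j=1}^D(w_i-\tau_j)^2.$$
Here $\nu(W)=2D(m-3)+1$. We obtain exactly $2D^{m-3}$ maximizers in every dimension $n\ge C'D$, where $C'$ depends only on $m$. If $n\ge C'$, take $D=\lfloor n/C'\rfloor$. For smaller $n$, take all $A_i=I$ and decrease $c_m$. $\square$

**Remark 2** Clearing denominators in (1) gives equations of degree at most $2n-1$ in $m-1$ variables. A real algebraic set defined in $\mathbb R^k$ by equations of degree at most $d$ has at most $d(2d-1)^{k-1}$ components [10]. So there are at most $(2n-1)(4n-3)^{m-2}$ isolated stationary points, which for $m=2$ is the bound in Theorem 1.1. The exponent in Theorem 2.2(ii) is thus within two of the best possible.

## 3 Conclusion

The variational formula of [11] extends to any number of factors, but finiteness of the stationary set holds for all data only up to three. For $m\ge3$, its sharp replacement is the dimension bound $m-3$, which global maximizers attain. For $m\ge4$, no bound on the number of isolated global maximizers can depend only on $m$ and an upper bound for the condition numbers.

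Our construction gives no explicit value for $\kappa_m$ or for the least $n$ in Theorem 2.1(ii). We also leave open the exact exponent in Theorem 2.2(ii), and the largest dimension of $\operatorname{Max}(x)$ when the matrices are simultaneously diagonalizable.
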